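# A short proof of the oracle inequality for regularized boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the oracle inequality of Blanchard, Lugosi, and Vayatis for boosting with a penalty on the sum of the weights. A single exponential moment is bounded by a Gaussian integral, which is then estimated by random rounding. No concentration inequality, peeling, fixed-point equation, or entropy bound for convex hulls is needed. No logarithmic factor is lost, and the constants are explicit. The parameter $V$ of the inequality is the $L_2$ covering exponent of the base class, as in the general form of the original theorem. That theorem is also stated with $V$ equal to the VC dimension $d$. We show that this reading is true for $d\le 2$ and false for every $d\ge3$, where the right value is $V=2d-2$.

**Keywords:** classification, boosting, oracle inequalities, convex hulls, Wills functional

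## 1. Introduction

Boosting builds a weighted vote of simple classifiers by minimizing a convex empirical cost. Blanchard, Lugosi, and Vayatis (2003), cited below as BLV, studied a version in which the total weight of the vote is penalized. Their Theorem 1 says that a penalty of order $n^{-(V+2)/(2V+2)}$ suffices for the procedure to compete with the best choice of total weight. Their Corollary 7 turns this into rates for the probability of error.

The original proof rests on three substantial results. The first is a model selection theorem based on Talagrand's concentration inequality. The second bounds localized Rademacher averages. The third is the sharp estimate for the entropy of a convex hull. The aim of this paper is to do without all three. The probabilistic tools that remain are the inequalities of Jensen, Cauchy–Schwarz, and Markov, and every lemma is proved in full.

One point of the statement needs care. BLV introduce $V$ as the VC dimension of the base class. In Remark 2 of their Section 2.1 they extend the results to real-valued classes whose $L_2$ covering numbers are $O(\varepsilon^{-V})$. This covering condition is what their argument uses, and it is the hypothesis adopted here. VC dimension $V$ does not imply it. We determine exactly when the VC-dimension wording is valid, and give the optimal replacement when it is not.

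Section 2 fixes the notation and reviews earlier proofs. Section 3 states the oracle inequality and derives the classification rates. Section 4 treats base classes of finite VC dimension. The proof of the oracle inequality is in Section 5 and does not depend on Section 4 or on the appendix.

## 2. Setup

### 2.1 Problem formulation and notation

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{-1,1\}$. Write $P$ for its law, $P_n$ for the empirical measure, and $\eta(x)=\mathbb P[Y=1\mid X=x]$. A real function $f$ defines the classifier $g_f$, equal to $1$ where $f>0$ and to $-1$ elsewhere. Its probability of error is $L(f)$. The Bayes classifier is $g^*=g_{2\eta-1}$, with error $L^*$.

The *base class* $\mathcal C=-\mathcal C$ consists of functions from $\mathcal X$ to $[-1,1]$. We assume that, for some $K\ge1$ and $V\ge1$ and every empirical measure $Q$, its covering numbers satisfy

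$$\mathcal N(\varepsilon,\mathcal C,L_2(Q))\le (K/\varepsilon)^V,\qquad 0<\varepsilon\le1. \tag{1}$$

Covers are by closed balls with arbitrary centers, so (1) also holds for $1<\varepsilon\le K$. Put $\mathcal F_\lambda=\lambda\operatorname{conv}\mathcal C$. These classes increase with $\lambda$ because $\mathcal C$ is symmetric.

The *cost function* $\phi:\mathbb R\to\mathbb R^+$ satisfies the assumptions of BLV. It is twice differentiable, strictly increasing and strictly convex, with $\phi(0)=1$ and $\phi(-\infty)=0$, and

$$L_\phi=0\vee\sup_{t\in\mathbb R}\left(\frac{2(\phi'(t)+\phi'(-t))}{\frac{\phi''}{\phi'}(t)+\frac{\phi''}{\phi'}(-t)}-\phi(t)-\phi(-t)\right)<\infty. \tag{2}$$

The exponential cost $e^t$ and the logit cost $\log_2(1+e^t)$ are examples. Set

$$\ell_f(x,y)=\phi(-yf(x)),\qquad A(f)=P\ell_f,\qquad A_n(f)=P_n\ell_f,\qquad \mathcal E(f)=A(f)-A^*,$$

where $A^*=\mathbb E\inf_t[\eta(X)\phi(-t)+(1-\eta(X))\phi(t)]$ is the smallest possible expected cost.

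Let $(\lambda_k)$ be an increasing sequence in $(1,\infty)$ with $\sum_k\lambda_k^{-\alpha}\le1$ for some $\alpha>0$. Given a penalty $\zeta$, the pair $(\widehat k,\widehat f_n)$ minimizes

$$A_n(f)+\zeta(\lambda_k)\qquad\text{over } k\ge 1,\ f\in\mathcal F_{\lambda_k}.$$

As in BLV, the minimum is assumed to be attained. Suprema of empirical processes are assumed to be measurable.

### 2.2 Relation to earlier work

**Localization.** BLV combine the model selection theorem of Blanchard, Bousquet, and Massart (2008) with a Rademacher bound of Mendelson (2002). The general theory of local Rademacher averages (Bartlett, Bousquet, and Mendelson, 2005; Koltchinskii, 2006) also relies on Talagrand's inequality. Liang, Rakhlin, and Sridharan (2015) localize instead by keeping a negative quadratic term during symmetrization. Kanade, Rebeschini, and Vaškevičius (2022) do this for exponential moments, and then prove a concentration inequality for the symmetrized process. Lemma 6 below uses the same symmetrization idea.

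The shortest earlier route we can assemble from these works still has three further stages: concentration, a chaining bound for the expectation, and the entropy theorem for convex hulls. Here Lemmas 7 and 8 replace all three.

**Convex hulls.** The sharp entropy theorem is due to Ball and Pajor (1990), van der Vaart and Wellner (1996, Theorem 2.6.9), and Carl (1997). Bousquet, Koltchinskii, and Panchenko (2002) avoid it by a short projection argument. They lose a logarithm, and note that they know no simple way to remove it without the entropy theorem.

Lemma 8 loses no logarithm. It borrows Maurey's sampling (Pisier, 1981) and the decomposition of the base class along nets from the entropy literature. Comparing a continuum with a countable weighted family by random rounding is an idea of Barron, Huang, Li, and Luo (2008). The balancing of scales on both sides of a critical radius is modeled on the small-ball estimate of Talagrand (1993).

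**The Wills functional.** Our Gaussian integral is the Wills functional in the form given by Vitale (1996), also known as the Shtarkov integral of the Gaussian location model. Mourtada (2023) proved that it does not increase under contractions. Lemma 7 is the coordinatewise case of his theorem, for which the elementary one-dimensional Kneser–Poulsen inequality suffices. Grünwald and Mehta (2019) bound excess risks by a different Shtarkov integral, which they control through Talagrand's inequality.

## 3. Main results

Define

$$b(\lambda)=(L_\phi+2)\phi(\lambda),\qquad R_0(\lambda,n)=b(\lambda)^{\frac1{V+1}}\,(\lambda\phi'(\lambda))^{\frac V{V+1}}\,n^{-\frac{V+2}{2V+2}}.$$

**Theorem 1** *Under the assumptions of Section 2.1, let $\xi>0$ and suppose that, for every $\lambda$ in the sequence $(\lambda_k)$,*

$$\zeta(\lambda)\ge375K\sqrt V\,R_0(\lambda,n)+\frac{48\,b(\lambda)(\alpha\log\lambda+\xi)}n. \tag{3}$$

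*Then, with probability at least $1-e^{-\xi}$,*

$$A(\widehat f_n)-A^*\le\inf_{k\ge1}\Big\{2\inf_{f\in\mathcal F_{\lambda_k}}(A(f)-A^*)+3\zeta(\lambda_k)\Big\}.$$

**Remark 1.** (CONSTANTS.) BLV require

$$\zeta(\lambda)\ge c_1(V+2)^{\frac{V+2}{V+1}}R_0(\lambda,n)+\frac{c_2\,b(\lambda)(\alpha\log\lambda+\xi+\log2)}n$$

and conclude with $4\zeta(\lambda_k)$ in place of $3\zeta(\lambda_k)$. Their inequality therefore follows with $c_1=375K$ and $c_2=48$. The dependence on $n$, $\lambda$, $\phi$, and $\xi$ is the same, and the leading factor in $V$ is reduced to $\sqrt V$.

**Remark 2.** (SMALL EXPONENTS.) The proof also covers $0<V<1$. The factor $375\sqrt V$ is then replaced by a constant depending only on $V$, because the series (9) below converges for every $V>0$.

The next statement contains Corollary 7 of BLV under (1), for every cost function allowed above. The passage from cost to error follows Zhang (2004), Bartlett, Jordan, and McAuliffe (2006), and BLV.

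**Corollary 2** *Let $\zeta$ satisfy (3) with $\xi=2\log n$, and let $\zeta(\lambda)=O(n^{-(V+2)/(2V+2)})$ for each fixed $\lambda$, as happens when (3) is an equality. Suppose that $\inf_{\mathcal F_\lambda}A=A^*$ for some $\lambda$. Then, with probability at least $1-n^{-2}$,*

$$L(\widehat f_n)-L^*\le Cn^{-\frac{V+2}{4(V+1)}},$$

*where $C$ does not depend on $n$. Moreover, $n^{\frac{V+2}{4(V+1)}}(L(\widehat f_n)-L^*)\to0$ almost surely. If also $\mathbb P[g_f(X)\ne g^*(X)]\le\beta(L(f)-L^*)^\tau$ for all $f$, with $\tau\in[0,1]$ and $\beta>0$, then the first bound improves to $Cn^{-\frac{V+2}{2(2-\tau)(V+1)}}$.*

PROOF. Theorem 1 gives $\mathcal E(\widehat f_n)\le Cn^{-(V+2)/(2V+2)}$ with probability at least $1-n^{-2}$. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

Put $m=2\eta-1$ and $B_f=\{g_f\ne g^*,\ m\ne0\}$. Choose $c\ge\phi'(0)$ such that $\phi(t)\le1+\phi'(0)t+ct^2$ on $[-1,1]$. At $t=\phi'(0)m/(2c)$, the conditional cost $\eta\phi(-t)+(1-\eta)\phi(t)$ is at most $1-\phi'(0)^2m^2/(4c)$. On $B_f$, the conditional cost of $f$ is at least $\phi(-mf)\ge1$ by convexity. Hence $P(m^2\mathbb I_{B_f})\le C\mathcal E(f)$, and Cauchy–Schwarz gives

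$$(L(f)-L^*)^2=\big(P(|m|\mathbb I_{B_f})\big)^2\le C\,\mathcal E(f)\,P(B_f).$$

The first and third claims follow by bounding $P(B_f)$ by $1$ and by $\beta(L(f)-L^*)^\tau$. For the second, note that for every $\delta>0$,

$$P(B_f)\le P(0<|m|\le\delta)+(L(f)-L^*)/\delta.$$

Thus $P(B_{\widehat f_n})\to0$ almost surely. ∎

## 4. Base classes of finite VC dimension

For binary functions, the squared $L_2$ distance is proportional to the probability of disagreement. The covering exponent can therefore be about twice the VC dimension; see, for instance, Koltchinskii and Panchenko (2005). Symmetry gives a small saving.

**Proposition 3** *Let $\mathcal C$ be a symmetric class of $\{-1,1\}$-valued functions with VC dimension $d$. If $d\ge2$, then (1) holds with $V=2d-2$ and $K=16$. If $d=1$, it holds with $V=1$ and $K=2$.*

PROOF. Fix $x_0$ and let $\mathcal C_+=\{g\in\mathcal C:g(x_0)=1\}$, so that $\mathcal C=\mathcal C_+\cup(-\mathcal C_+)$. If $\mathcal C_+$ shatters $S$, then $x_0\notin S$ and $\mathcal C$ shatters $S\cup\{x_0\}$. Hence $\mathcal C_+$ has VC dimension at most $D=d-1$. If $D=0$, it has a single element and we are done.

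For $D\ge1$ we use the theorem of Haussler (1995): for $0<\delta\le1$, a class of VC dimension at most $D$ has a $\delta$-cover of size at most $e(D+1)(2e/\delta)^D$ for the distance $Q(g\ne g')$. Taking $\delta=\varepsilon^2/4$ gives

$$\mathcal N(\varepsilon,\mathcal C,L_2(Q))\le2e(D+1)(8e/\varepsilon^2)^D\le(32e^2/\varepsilon^2)^D\le(16/\varepsilon)^{2D}.\qquad∎$$

So one may take $V=d$ when $d\le2$. Decision stumps on $\mathbb R^p$ form a union of $p$ classes with $d=2$. They satisfy (1) with $V=2$ and $K=16\sqrt p$, so the rates in $n$ that BLV state for stumps remain valid.

For $d\ge3$, Corollary 2 gives the rate $n^{-d/(4d-2)}$. No method can improve this exponent.

**Proposition 4** *Let $d\ge3$, and let $\mathcal C$ be the class of half-space classifiers on $\mathbb R^{d-1}$, whose VC dimension is $d$. Let $\phi$ be the exponential or the logit cost. For every sequence of estimators $\widetilde f_n$ there is a distribution such that $\inf_{\mathcal F_\lambda}A=A^*$ for some $\lambda$ and, for some $c>0$,*

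$$\limsup_{n\to\infty}\ \mathbb P\Big[L(\widetilde f_n)-L^*\ge c\,n^{-\frac d{4d-2}}(\log n)^{-4}\Big]\ge\frac18.$$

The proof is in the appendix. The exponent is the one suggested by the sharp entropy estimates of Siegel and Xu (2021).

If the oracle inequality held with $V=d$, even with constants depending on $\mathcal C$ and $\phi$, the proof of Corollary 2 would give the rate $n^{-(d+2)/(4d+4)}$. Since $\frac{d+2}{4d+4}>\frac d{4d-2}$ for $d\ge3$, this contradicts Proposition 4. Reading $V$ as the covering exponent is therefore necessary.

## 5. Proof of Theorem 1

### 5.1 Four lemmas

Let $G$ be a standard Gaussian vector in $\mathbb R^n$, with density $\gamma$. For a nonempty bounded set $T\subset\mathbb R^n$, define

$$W(T)=\mathbb E\sup_{t\in T}e^{\langle G,t\rangle-\|t\|^2/2}=\int_{\mathbb R^n}\sup_{t\in T}\gamma(x-t)\,dx.$$

By separability and monotone convergence, $W(T)$ is the supremum of $W$ over the finite subsets of $T$.

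The first lemma is a variant of Lemma 19 of BLV. It is the only place where (2) is used.

**Lemma 5** (VARIANCE) *For $f,f_0\in\mathcal F_\lambda$,*

$$P(\ell_f-\ell_{f_0})^2\le2b(\lambda)\big(\mathcal E(f)+\mathcal E(f_0)\big).$$

**Lemma 6** (SYMMETRIZATION) *Let $\mathcal H$ be a class of functions with values in $[-\frac14,\frac14]$, and let $\mathcal H_n=\{(h(Z_i))_{i\le n}:h\in\mathcal H\}$. Then*

$$\mathbb E\exp\Big(\frac n4\sup_{h\in\mathcal H}\big[(P-P_n)h-2Ph^2\big]\Big)\le\mathbb E\,W(\mathcal H_n).$$

**Lemma 7** (CONTRACTION) *Let $S=\{s^a\}$ and $T=\{t^a\}$ be bounded families in $\mathbb R^n$ with the same index set. If $|s_i^a-s_i^{a'}|\le|t_i^a-t_i^{a'}|$ for all $i,a,a'$, then $W(S)\le W(T)$.*

**Lemma 8** (CONVEX HULLS) *Let $V\ge1$, and let $T\subset\mathbb R^n$ lie in the ball of radius $\rho$ about the origin. Suppose that, for each $0<r\le\rho$, it can be covered by at most $(\rho/r)^V$ balls of radius $r$. Then*

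$$\log W(\operatorname{conv}T)\le27\sqrt V\,\rho^{\frac V{V+1}}.$$

### 5.2 Proofs

PROOF OF THEOREM 1. Fix $k$ and $f_0\in\mathcal F_{\lambda_k}$. For $m\ge k$, write $\lambda=\lambda_m$ and $b=b(\lambda)$, and set

$$U_m=\sup_{f\in\mathcal F_\lambda}\Big[(P-P_n)(\ell_f-\ell_{f_0})-\tfrac13\big(\mathcal E(f)+\mathcal E(f_0)\big)\Big].$$

Let $\mathcal H$ consist of the functions $h=(\ell_f-\ell_{f_0})/(12b)$ with $f\in\mathcal F_\lambda$. They satisfy $|h|\le1/24$, and Lemma 5 gives $2Ph^2\le(\mathcal E(f)+\mathcal E(f_0))/(36b)$. By Lemma 6,

$$\mathbb E\,e^{nU_m/(48b)}\le\mathbb E\,W(\mathcal H_n). \tag{4}$$

On $[-\lambda,\lambda]$ the function $\phi$ is Lipschitz with constant $\phi'(\lambda)$. Lemma 7 therefore gives $W(\mathcal H_n)\le W(\operatorname{conv}T)$, where

$$T=\Big\{\frac{\lambda\phi'(\lambda)}{12b}\,(g(X_i))_{i\le n}:g\in\mathcal C\Big\}.$$

By (1), Lemma 8 applies to $T$ with $\rho=K\sqrt n\,\lambda\phi'(\lambda)/(12b)$, whatever the sample. Apply Markov's inequality to (4). With probability at least $1-\lambda^{-\alpha}e^{-\xi}$,

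$$U_m\le\frac{48b}n\Big(27\sqrt V\rho^{\frac V{V+1}}+\alpha\log\lambda+\xi\Big)\le\zeta(\lambda_m).$$

The last step uses (3), together with $(K/12)^{V/(V+1)}\le K/\sqrt{12}$ and $48\cdot27/\sqrt{12}<375$.

With probability at least $1-e^{-\xi}$, this bound holds for all $m\ge k$ at once. On that event take $m=\max(k,\widehat k)$. Then $\widehat f_n\in\mathcal F_{\lambda_m}$ and $\zeta(\lambda_m)\le\zeta(\lambda_k)+\zeta(\lambda_{\widehat k})$. The definition of the estimator gives $A_n(\widehat f_n)-A_n(f_0)\le\zeta(\lambda_k)-\zeta(\lambda_{\widehat k})$. Adding the two bounds,

$$\mathcal E(\widehat f_n)-\mathcal E(f_0)\le\tfrac13\big(\mathcal E(\widehat f_n)+\mathcal E(f_0)\big)+2\zeta(\lambda_k),$$

that is, $\mathcal E(\widehat f_n)\le2\mathcal E(f_0)+3\zeta(\lambda_k)$.

Since $k$ and $f_0$ were arbitrary, $\mathbb P[\mathcal E(\widehat f_n)>u]\le e^{-\xi}$ for every $u$ larger than the infimum in the theorem. Let $u$ decrease to that infimum. ∎

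PROOF OF LEMMA 5. We use $v=\phi(t)-\phi(-t)$ as the variable. This is the canonical link of the loss (see Reid and Williamson, 2010), and it is a valid change of variable because $\phi'>0$. Regard $a=\phi(-t)$, $c=\phi(t)$, and $p=\phi'(t)/(\phi'(t)+\phi'(-t))$ as functions of $v$. Then

$$c'=p,\qquad a'=p-1,\qquad p'=p(1-p)\,\frac{\frac{\phi''}{\phi'}(t)+\frac{\phi''}{\phi'}(-t)}{\phi'(t)+\phi'(-t)}.$$

Condition (2) thus gives

$$(a+c+L_\phi)\,p'\ge2p(1-p). \tag{5}$$

Fix $x$ and write $\eta=\eta(x)$. Let $I$ be the interval of values of $v$ with $|t|\le\lambda$, and let $v_0$ minimize $\eta a+(1-\eta)c$ over $I$. Put $\bar a=a-a(v_0)$, $\bar c=c-c(v_0)$, and

$$\mu=\eta\bar a+(1-\eta)\bar c,\qquad\nu=\eta\bar a^2+(1-\eta)\bar c^2=(\bar a+\bar c)\mu-\bar a\bar c.$$

Consider

$$F=(a+c+L_\phi)\mu-\nu=(a(v_0)+c(v_0)+L_\phi)\mu+\bar a\bar c.$$

Differentiating the last expression twice gives $F''=(a+c+L_\phi)p'-2p(1-p)$, which is nonnegative by (5). Also $F(v_0)=0$. Moreover $F'(v_0)(v-v_0)\ge0$ on $I$, because $F'(v_0)$ is a positive multiple of $\mu'(v_0)$ and $v_0$ minimizes $\mu$. Hence $F\ge0$ on $I$. Since $\mu\ge0$ and $a+c+L_\phi\le b(\lambda)$ on $I$, we get $\nu\le b(\lambda)\mu$ there.

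Let $v_1,v_2\in I$ correspond to $f(x)$ and $f_0(x)$. Then

$$\mathbb E[(\ell_f-\ell_{f_0})^2\mid X=x]\le2\nu(v_1)+2\nu(v_2)\le2b(\lambda)(\mu(v_1)+\mu(v_2)).$$

The numbers $\mu(v_1)$ and $\mu(v_2)$ are at most the conditional excess costs of $f$ and $f_0$ at $x$. Integrate over $x$. ∎

PROOF OF LEMMA 6. Let $\kappa=2\mathbb E|G_1|=\sqrt{8/\pi}>3/2$. The map $u\mapsto\kappa u+u^2$ fixes $0$ and has derivative at least $1$ on $[-\frac14,\frac14]$. So each $h\in\mathcal H$ can be written as $h=\kappa q+q^2$, where $q=\chi\circ h$ for a fixed 1-Lipschitz function $\chi$ with $\chi(0)=0$. Since $q^2\le h^2$,

$$(P-P_n)h-2Ph^2\le P(\kappa q-q^2)-P_n(\kappa q+q^2).$$

Take an independent copy $(Z_i')$ of the sample, and take $G$ independent of both. Write $q_i=q(Z_i)$, $q_i'=q(Z_i')$, and $\sigma_i=\operatorname{sign}G_i$. The left side of the lemma is at most

$$
\begin{aligned}
\mathbb E\sup_q\exp\Big(\tfrac14\sum_i\big[\kappa(q_i'-q_i)-q_i'^2-q_i^2\big]\Big)
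&=\mathbb E\sup_q\exp\Big(\tfrac14\sum_i\big[\kappa\sigma_i(q_i'-q_i)-q_i'^2-q_i^2\big]\Big)\\
&\le\mathbb E\sup_q\exp\Big(\tfrac12\sum_i\big[\kappa\sigma_iq_i-q_i^2\big]\Big)\\
&\le\mathbb E\sup_q\exp\Big(\sum_i\big[G_iq_i-\tfrac12q_i^2\big]\Big).
\end{aligned}
$$

The initial bound is Jensen's inequality over $(Z_i')$. The equality comes from exchanging $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$. The next line is Cauchy–Schwarz, applied to the separate suprema over the two samples, which have the same law. The last line is Jensen's inequality again, since $\mathbb E[G_i\mid\sigma_i]=\kappa\sigma_i/2$.

As $\chi$ is 1-Lipschitz, Lemma 7 bounds the final expression by $\mathbb E\,W(\mathcal H_n)$. ∎

PROOF OF LEMMA 7. We may assume the index set is finite, and change one coordinate at a time. By Fubini's theorem, it suffices to show that

$$\int_{\mathbb R}\max_aw_ae^{-(x-s_a)^2/2}\,dx\le\int_{\mathbb R}\max_aw_ae^{-(x-t_a)^2/2}\,dx$$

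for positive weights $w_a$ and real numbers with $|s_a-s_{a'}|\le|t_a-t_{a'}|$.

The sets where the two integrands exceed a given positive level are unions of intervals $(s_a-r_a,s_a+r_a)$ and $(t_a-r_a,t_a+r_a)$, with the same radii. Let $I$ be a connected component of the second union. If the intervals indexed by $a$ and $a'$ lie in $I$, then

$$(s_a+r_a)-(s_{a'}-r_{a'})\le|t_a-t_{a'}|+r_a+r_{a'}\le|I|.$$

So the corresponding intervals of the first union all fit in one interval of length $|I|$. Sum over the components and integrate over the level. ∎

PROOF OF LEMMA 8. We show that a single probability density dominates every $\gamma(\cdot-t)$, $t\in\operatorname{conv}T$, up to the stated factor. We may assume $T$ is finite. Put $M=\rho^{V/(V+1)}$ and $r_j=M2^{-j}$ for $j\in\mathbb Z$, so that $(\rho/r_j)^V=M2^{jV}$.

Let $j_0$ be the largest integer with $r_{j_0}\ge\rho$, and choose $J>j_0$ with $|T|\le M2^{JV}$. Set $T_{j_0}=\{0\}$ and $T_J=T$. For $j_0<j<J$, let $T_j$ be the set of centers of a minimal $r_j$-cover of $T$. For $j_0<j\le J$, join each point of $T_j$ to a nearest point of $T_{j-1}$.

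This defines a tree with at most $M2^{jV}$ edges at level $j$. Each such edge $e$ carries an increment $u_e$ of norm at most $r_j+r_{j-1}=3r_j$. A point of $T$ is the sum of the increments along its path. Hence every $t\in\operatorname{conv}T$ can be written as $t=\sum_ew_eu_e$, with nonnegative weights that sum to $1$ on each level.

Let $m_j,s_j>0$ be parameters, and let $j(e)$ be the level of $e$. For a family $k=(k_e)$ of nonnegative integers, define

$$t_k=\sum_e\frac{k_e}{m_{j(e)}}\,u_e,\qquad\pi(k)=\prod_e\frac1{1+s_{j(e)}}\Big(\frac{s_{j(e)}}{1+s_{j(e)}}\Big)^{k_e}.$$

Since $\pi$ is a product of geometric laws, $\bar\gamma(x)=\sum_k\pi(k)\gamma(x-t_k)$ is a probability density. It does not depend on $t$.

Given $t$, let $N=(N_e)$ have independent Poisson coordinates with means $m_{j(e)}w_e$. Then $\mathbb Et_N=t$, and

$$\mathbb E\|t_N-t\|^2\le\sum_j\frac{9r_j^2}{m_j},\qquad\mathbb E\log\frac1{\pi(N)}\le\sum_j\Big[m_j\log\Big(1+\frac1{s_j}\Big)+M2^{jV}\log(1+s_j)\Big]. \tag{6}$$

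We have $\bar\gamma(x)\ge\pi(N)\gamma(x-t_N)$ for every value of $N$. Take logarithms and expectations, and use $\mathbb E\|x-t_N\|^2=\|x-t\|^2+\mathbb E\|t_N-t\|^2$. This gives

$$\log\frac{\gamma(x-t)}{\bar\gamma(x)}\le\frac12\mathbb E\|t_N-t\|^2+\mathbb E\log\frac1{\pi(N)}. \tag{7}$$

The bounds (6) are uniform in $t$, and $\bar\gamma$ integrates to $1$. With $m_j=3r_j/\sqrt{2\log(1+1/s_j)}$, we conclude from (7) that

$$\log W(\operatorname{conv}T)\le M\sum_j\Big[3\cdot2^{-j}\sqrt{2\log(1+1/s_j)}+2^{jV}\log(1+s_j)\Big]. \tag{8}$$

Choose $s_j=4^{-jV}$ for $j\ge0$ and $s_{-i}=16^i$ for $i\ge1$, and extend the sum to all of $\mathbb Z$. We use $\log(1+u)\le u$, $\log(1+4^{jV})\le(1+2jV)\log2$, and $\log(1+16^i)\le3i$. The sum in (8) is then at most

$$\sum_{j\ge0}\Big(4\cdot2^{-j}\sqrt{1+2jV}+2^{-jV}\Big)+\sum_{i\ge1}\Big(5\cdot2^{-i}+3i\,2^{-iV}\Big). \tag{9}$$

By concavity, $\sum_{j\ge0}2^{-j}\sqrt{1+2jV}\le2\sqrt{1+2V}$. For $V\ge1$, (9) is therefore at most $8\sqrt{1+2V}+2+5+6\le27\sqrt V$. ∎

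## Appendix: proof of Proposition 4

We apply Assouad's hypercube method at infinitely many scales, as in the individual lower bounds of Antos, Györfi, and Kohler (2000). The representation by half-spaces is Radon inversion, used in a similar way for neural networks by Ongie, Willett, Soudry, and Srebro (2020). Write $D=d-1$. Constants depend only on $d$.

**The distributions.** For $j\ge5$, the slab $\{x\in[0,1]^D:\frac1{j+1}<x^{(1)}<\frac1j\}$ contains

$$2^{j(D-1)}\Big\lfloor\frac{2^j}{j(j+1)}\Big\rfloor\asymp2^{jD}j^{-2}$$

disjoint open cubes of side $2^{-j}$. Let $S_j$ be the set of their centers. Give each $z\in S_j$ probability $c_02^{-jD}$, where $c_0$ normalizes the total mass. Then $\mathbb P[X\in S_j]\asymp j^{-2}$.

Put $\delta_j=j^{-2}2^{-jd/2}$. For a family of signs $\sigma=(\sigma_z)$, define $f_\sigma(z)=\sigma_z\delta_j$ on $S_j$, and let $2\eta-1=\tanh f_\sigma$. The expected cost is minimized by $f_\sigma$ for the exponential cost and by $2f_\sigma$ for the logit cost.

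**The approximation error vanishes.** Fix a smooth function $\psi$ supported in $(-\frac12,\frac12)^D$ with $\psi(0)=1$, and set

$$u_j(x)=\sum_{z\in S_j}\sigma_z\psi(2^j(x-z)).$$

Then $f_\sigma=\sum_j\delta_ju_j$ at every atom of $X$. The summands of $u_j$ have disjoint supports. So $\|u_j\|_2\le C$, and the derivatives of $u_j$ of order $d$ have $L_2$ norm at most $C2^{jd}$, where the norms refer to Lebesgue measure. Since $|\omega|^{D-1}+|\omega|^{D+1}\le2(2^{jd}+2^{-jd}|\omega|^{2d})$, Plancherel's theorem gives

$$\int\big(|\omega|^{D-1}+|\omega|^{D+1}\big)|\widehat u_j(\omega)|^2\,d\omega\le C2^{jd}. \tag{10}$$

Fourier inversion in polar coordinates reads

$$u_j(x)=\int_{\mathbb S^{D-1}}H_\theta(\theta\cdot x)\,d\theta,\qquad H_\theta(s)=\frac1{2(2\pi)^D}\int_{\mathbb R}|r|^{D-1}\widehat u_j(r\theta)e^{irs}\,dr,$$

and $H_\theta$ is real and smooth. By Plancherel's theorem on the line, $\iint(H_\theta^2+H_\theta'^2)\,ds\,d\theta$ is a constant multiple of the left side of (10).

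For $x\in[0,1]^D$,

$$H_\theta(\theta\cdot x)=H_\theta(-\sqrt D)+\int_{-\sqrt D}^{\sqrt D}H_\theta'(s)\,\mathbb I_{[\theta\cdot x\ge s]}\,ds.$$

On the cube, the constant $1$ is a member of $\mathcal C$, and each of these indicators is the average of two members. Also $\sup H_\theta^2\le\int(H_\theta^2+H_\theta'^2)$. By Cauchy–Schwarz and the symmetry of $\mathcal C$, it follows that $u_j$ is a mixture of members of $\mathcal C$ with total mass at most $C2^{jd/2}$.

As $\sum_j\delta_j2^{jd/2}<\infty$, the minimizer of the expected cost is such a mixture, with some finite mass $\lambda$. Draw classifiers independently from the normalized mixing measure, average them, and multiply by $\lambda$. The resulting elements of $\mathcal F_\lambda$ approach the minimizer in mean square under $P$. Since $\phi$ is Lipschitz on $[-\lambda,\lambda]$, we obtain $\inf_{\mathcal F_\lambda}A=A^*$.

**The signs cannot be learned.** Let the $\sigma_z$ be independent and uniform, and put $n_j=2^{j(2d-1)}$. For $z\in S_j$, consider the two laws of a sample of size $n_j$ that differ only in $\sigma_z$. Their Kullback–Leibler divergence is at most

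$$n_j\cdot c_02^{-jD}\cdot2\delta_j^2=2c_0j^{-4}.$$

By Pinsker's inequality, their total variation distance is at most $1/2$ for large $j$. Any rule then misses $\sigma_z$ with probability at least $1/4$.

Let $\Theta_j$ be the fraction of points of $S_j$ at which the classifier defined by $\widetilde f_{n_j}$ differs from $g^*$. Averaging over $\sigma$ and the sample, $\mathbb E\Theta_j\ge1/4$ for large $j$, and hence $\mathbb P[\Theta_j\ge1/8]\ge1/8$. By the reverse Fatou lemma, some fixed $\sigma$ satisfies $\limsup_j\mathbb P_\sigma[\Theta_j\ge1/8]\ge1/8$. Finally,

$$L(\widetilde f_{n_j})-L^*\ge\tanh(\delta_j)\,\mathbb P[X\in S_j]\,\Theta_j\ge c\,j^{-4}\,n_j^{-\frac d{4d-2}}\,\Theta_j,$$

and $j$ is proportional to $\log n_j$. ∎
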